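# When does a reinforced urn process generate a Dirichlet process?

Claude

*Autonomous unpublished manuscript*

**Abstract** Trippa, Bulla and Petrone proved that the last states of the blocks of a recurrent reinforced urn process are directed by a Dirichlet process if the urns are balanced. We prove the converse, on finite or countable state spaces, under two assumptions: every state can end a block, and every state other than the initial one has finitely many predecessors. Urns that have no influence on the last state are standardized first. Under the same assumptions we give a necessary and sufficient condition that does not require recurrence. An example shows that the first assumption cannot be dropped.

**Keywords** Bayesian nonparametrics · Dirichlet process · Pólya urn schemes · Random walk in Dirichlet environment

## 1 Introduction

A reinforced urn process (RUP) moves on a countable set $S$ by drawing from a Pólya urn attached to its current state. Let $a(x,y)$ be the initial number of balls in the urn at $x$ that lead to $y$. The process is *balanced at $x$* if

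$$\sum_{y\in S}a(x,y)=\sum_{y\in S}a(y,x).\tag{1}$$

The visits to the initial state $o$ cut a recurrent trajectory into exchangeable blocks, and the last states of the blocks are directed by a random probability measure $W$. Trippa et al. (2011, Theorem 2) show that $W$ is a Dirichlet process with parameter $a(\cdot,o)$ if the RUP is recurrent and balanced at every state. They use this fact to construct priors on beta mixtures.

The same condition appears in the theory of random walks in Dirichlet environment. Sabot (2011) and Sabot and Tournier (2011) prove that, on a finite balanced graph, the time reversal of the random transition matrix again has independent Dirichlet rows. The measure $W$ is one of these rows. Tournier (2015) uses reversal to obtain a beta law for an escape probability on infinite cylinders. For products of independent stochastic matrices, related results are due to Chamayou and Letac (1994) and McKinlay (2014).

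The closest converse known to us is that of Poudevigne-Auboiron (2019). On a finite 2-connected graph, if a nondeterministic transition matrix and its reversal both have independent rows, then the rows are Dirichlet and (1) holds. That hypothesis concerns the joint law of the whole reversed matrix. We ask what follows from the law of $W$ alone.

In general balance does not follow, as Example 2 below shows. We prove that it does when every state can end a block and every state other than $o$ has finitely many predecessors, apart from urns on which $W$ does not depend. The first assumption is the one under which Trippa et al. (2011, Proposition 1) obtain full support for their prior. The graph may be infinite and may contain cycles, the parameter of the Dirichlet process is not specified in advance, and the RUP need not be recurrent.

Sufficiency in our criterion is obtained by the reversal argument of the authors cited above. The new part is necessity. It rests on an inequality between the weights that cross a cut in the two directions, which we derive by analytic continuation of Mellin transforms.

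Section 2 fixes the notation. Section 3 contains the characterization and the examples, and Sect. 4 applies it to the extended Bernstein prior. Section 5 lists what remains open. All proofs are in the Appendix.

## 2 Reinforced urn processes

We describe a RUP (Muliere et al. 2000) by its weights. For $E,F\subset S$ put $a(E,F)=\sum_{x\in E,\,y\in F}a(x,y)$. The pair $(x,y)$ is an *edge* if $a(x,y)>0$. In that case $x$ is a *predecessor* of $y$ and $y$ is a *successor* of $x$.

**Definition 1** A *network* is a countable set $S$ with a state $o$ and weights $a(x,y)\ge0$ such that $0<a(x,S)<\infty$ for all $x$ and every state can be reached from $o$ along edges. The associated process starts at $X_0=o$. From $x$ it moves to $y$ with probability proportional to $a(x,y)$ plus the number of earlier transitions from $x$ to $y$.

A RUP has finitely many colors, so it corresponds to a network in which every state has finitely many successors. Unreachable states are discarded. To avoid a trivial case we assume $|S|\ge2$. We write

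$$\alpha(s)=a(s,o),\qquad \theta=a(o,S),\qquad t^{[n]}=t(t+1)\cdots(t+n-1).$$

Let $g(x,y)$ be independent gamma variables with shapes $a(x,y)$ and unit scale, and put $\Pi(x,y)=g(x,y)/g(x,S)$. The rows of $\Pi$ are independent and Dirichlet distributed. The process has the law of the Markov chain with transition matrix $\Pi$, averaged over $\Pi$. This holds with or without recurrence (Enriquez and Sabot 2002; Sabot and Tournier 2017, Lemma 2).

Let $\tau$ be the first return time to $o$. The last state of the first block is $Y_1=X_{\tau-1}$, and we set $Y_1=\infty$ if $\tau=\infty$. Define

$$W(s)=P(Y_1=s\mid\Pi),\qquad s\in\bar S=S\cup\{\infty\}.$$

The RUP is recurrent exactly when $W(\infty)=0$ a.s. The last states $Y_1,Y_2,\dots$ of the successive blocks are then i.i.d. with law $W$ given $\Pi$, so their de Finetti measure is the law of $W$. Dirichlet parameters are allowed to vanish, and the corresponding coordinates are then zero.

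Call $x\ne o$ *terminal* if $o$ is its only successor other than $x$ itself. A block that reaches a terminal state ends there, whatever the urn contains, so the law of $W$ says nothing about that urn. We say that the terminal urns are *standardized* if $a(x,o)=a(S\setminus\{x\},x)$ for every terminal $x$. When terminal states have finitely many predecessors, this can be arranged without changing the law of $W$.

## 3 Dirichlet processes generated by the blocks

Consider the following condition.

**(B1)** The RUP is balanced at every state other than $o$.

Under (B1), let $\check\Pi$ have independent rows indexed by $y\ne o$, where row $y$ is a Dirichlet process with parameter $(a(x,y))_{x\in S}$. Let $\varrho(s)$ be the probability that the chain $\check\Pi$ started at $s$ reaches $o$, with $\varrho(o)=1$. The second condition is:

**(B2)** $\varrho(s)=1$ a.s. for every $s$ with $\alpha(s)>0$.

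**Proposition 1** *Let a RUP satisfy (B1). If $s$ occurs $n_s$ times among $s_1,\dots,s_n\in S$, then*

$$E\prod_{i=1}^nW(s_i)=\frac{\prod_s\alpha(s)^{[n_s]}}{\theta^{[n]}}\;E\prod_{i=1}^n\varrho(s_i).\tag{2}$$

*If (B2) also holds, then $\alpha(S)\le\theta$, and $W$ is a Dirichlet process on $\bar S$ with parameter $\alpha$, where $\alpha(\infty)=\theta-\alpha(S)$.*

Our main result is that these conditions are also necessary.

**Theorem 1** *Consider a RUP, recurrent or not, such that*

**(H1)** *$P(Y_1=s)>0$ for every $s\in S$;*

**(H2)** *every state other than $o$ has finitely many predecessors.*

*Let the terminal urns be standardized. Then $W$ is a Dirichlet process on $\bar S$, with some parameter, if and only if (B1) and (B2) hold. The parameter is then the measure $\alpha$ of Proposition 1.*

Assumption (H1) says that $\alpha(s)>0$ for all $s$. Assumption (H2) is automatic when $S$ is finite. The next corollary shows that, in this setting, each of the two hypotheses of Trippa et al. (2011, Theorem 2) is necessary when the other is assumed.

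**Corollary 1** *Assume (H1) and (H2), and let the terminal urns be standardized.*

1. *If the RUP is recurrent, the de Finetti measure of $\{Y_n\}_{n\ge1}$ is the law of a Dirichlet process if and only if (1) holds at every state.*
2. *If (1) holds at every state, $W$ is a Dirichlet process on $\bar S$ if and only if the RUP is recurrent.*

**Example 1** Let $S=\{0,1,\dots\}$, $o=0$, $a(n,0)=2^{-n}$ and $a(n,n+1)=1+2^{-n}$. Condition (B1) holds, and the reversed chain descends to $0$ deterministically. Here $\theta=3$ and $\alpha(S)=2$. The RUP is neither recurrent nor balanced at $o$, yet $W$ is a Dirichlet process, with $W(\infty)\sim\mathrm{Beta}(1,2)$.

**Example 2** Assumption (H1) cannot be dropped. Let $k\ge2$ and $S=\{o,u,1,\dots,k\}$, with

$$a(o,u)=k+1,\qquad a(o,i)=a(u,i)=1,\qquad a(i,o)=2,\qquad 1\le i\le k.$$

The RUP is recurrent and its terminal urns are standardized. Balance fails at $o$ and at $u$, the two states that cannot end a block.

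The vector $(W(i))_i$ is proportional to $(g(o,i)+g(o,u)\Pi(u,i))_i$. The vector $(g(o,u)\Pi(u,i))_i$ has density proportional to $(\sum x_i)e^{-\sum x_i}$. It is therefore a uniform mixture, over $j$, of independent gamma variables with shapes $1+I(i=j)$. Adding the $g(o,i)$ raises every shape by one and gives a density proportional to $(\prod x_i)(\sum x_i)e^{-\sum x_i}$. Hence $W$ is Dirichlet with parameter $(2,\dots,2)=(\alpha(i))_i$.

Other unbalanced identities, for averages of beta variables, appear in Roozegar (2015, Theorem 3.1).

## 4 Extended Bernstein prior

The mixing measure of the extended Bernstein prior is generated by a RUP on $\tilde S=\{(i,k):1\le i\le k\}$ with $o=(1,1)$. Three colors $\tilde c_1,\tilde c_2,\tilde c_3$ lead from $(i,k)$ to $(i,k+1)$, $(i+1,k+1)$ and $o$ respectively. Write $a_{i,k}(\tilde c_j)$ for the urn compositions.

Trippa et al. (2011, Proposition 2) give one choice of the urns for each Dirichlet parameter $G$. Theorem 1 describes all the choices when $G$ has full support.

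**Corollary 2** *Let this RUP be recurrent and satisfy (H1), with standardized terminal urns. The mixing measure $W$ is a Dirichlet process with parameter $G$ if and only if $a_{i,k}(\tilde c_3)=G(i,k)$ on $\tilde S$ and*

$$\sum_{j=1}^3a_{i,k}(\tilde c_j)=a_{i,k-1}(\tilde c_1)+a_{i-1,k-1}(\tilde c_2),\qquad k\ge2,$$

*where terms indexed outside $\tilde S$ are zero.*

Indeed, (H2) is clear, the displayed equation is (B1), and (B2) holds because the reversed chain lowers $k$ at every step.

## 5 Final remarks

Assumption (H2) is used to identify the parameter of $W$ (Lemma 1) and to obtain a finite cut around a given state (Lemma 3). We do not know whether it can be removed. Without (H1), Example 2 shows that a characterization would have to include unbalanced urn compositions, and we do not classify those.

## Appendix

We use three standard facts.

**(F1)** Merging a group of coordinates of a Dirichlet vector gives a Dirichlet vector. The proportions within the group are Dirichlet distributed and independent of the merged vector.

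**(F2)** Suppose that $\pi_i\ge0$, $\sum\pi_i\le1$ and $E\prod\pi_i^{n_i}=\prod c_i^{[n_i]}/t^{[\sum n_i]}$ for all finitely supported integer $n_i\ge0$. Then $\sum c_i\le t$, and $(\pi,1-\sum\pi_i)$ is a Dirichlet process with parameter $(c,t-\sum c_i)$. This holds because bounded variables are determined by their moments.

**(F3)** (Landau's theorem; Widder 1941, Chap. II, Theorem 5b.) Let $H\ge0$ and $Q\ge1$ be random variables with $EH<\infty$. If $z\mapsto E[HQ^z]$ extends holomorphically from $\operatorname{Re}z<0$ to $\operatorname{Re}z<1$, then $E[HQ^z]<\infty$ for every real $z<1$.

Probabilities concerning a chain are computed given $\Pi$. If $G(x)$ is the expected number of visits to $x$ before time $\tau$, then

$$W(x)=G(x)\Pi(x,o).\tag{3}$$

The letter $C$ denotes a finite deterministic constant that may change from line to line.

*Proof (Proposition 1)* The product $\prod W(s_i)$ is the sum of the $\Pi$-probabilities of all $n$-tuples of blocks ending at $s_1,\dots,s_n$. For one such tuple, let $n_{xy}$ count the transitions from $x$ to $y$, including the returns to $o$. Put $m_y=\sum_xn_{xy}=\sum_xn_{yx}$, so that $m_o=n$. The expected probability of the tuple is

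$$\frac{\prod_{x,y}a(x,y)^{[n_{xy}]}}{\prod_y a(y,S)^{[m_y]}}
=\frac{\prod_s\alpha(s)^{[n_s]}}{\theta^{[n]}}\prod_{y\ne o}\frac{\prod_xa(x,y)^{[n_{xy}]}}{a(S,y)^{[m_y]}},$$

by (B1). The last product is the expected $\check\Pi$-probability of the reversed paths, from each $s_i$ to the first visit to $o$. Summing over the tuples gives (2). The second assertion follows from (F2). □

The first lemma identifies the parameter.

**Lemma 1** *Assume (H1) and (H2), and let $W$ be a Dirichlet process with parameter $\gamma$. Then $\gamma(\bar S)=\theta$, and $\gamma(x)=\alpha(x)$ for every non-terminal $x\in S$.*

*Proof* By (F1), deleting the loops at states other than $o$ does not change the law of $W$, so we delete them. By (H1), $\gamma(s)>0$ for all $s\in S$. Since $W(o)=\Pi(o,o)\sim\mathrm{Beta}(\alpha(o),\theta-\alpha(o))$, we have $\gamma(o)=\alpha(o)$ and $\gamma(\bar S)=\theta$.

Let $x\ne o$ be non-terminal, with a successor $y\notin\{x,o\}$, and put $\beta=\Pi(x,o)$. We have $G(x)\Pi(x,y)\Pi(y,o)\le W(y)\le1$. Thus (3) gives $W(x)\le\beta/(\Pi(x,y)\Pi(y,o))$, and so $P(W(x)\le\varepsilon)\ge C^{-1}\varepsilon^{\alpha(x)}$ for small $\varepsilon$. It follows that

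$$\gamma(x)\le\alpha(x)\quad\text{for every non-terminal }x.\tag{4}$$

Suppose that $\kappa:=\gamma(x)<\alpha(x)$. Let $U$ be the finite set of predecessors of $x$, and put $b_u=a(u,x)$ and $b=\sum_{u\in U}b_u$. Stop the chain at its first visit to $\{o,x\}$ at a positive time. For $u\in U$, let $\zeta_u$ be the probability that it is stopped by a step from $u$. By (F1), the vector $\zeta=(\zeta_u)_{u\in U}$, the variable $\beta$ and the variables

$$\eta_u=\frac{\Pi(u,x)}{\Pi(u,x)+\Pi(u,o)}\sim\mathrm{Beta}(b_u,\alpha(u))$$

are mutually independent.

The first block visits $x$ with probability $h=\sum_u\zeta_u\eta_u$. Let $r$ be the probability of returning from $x$ to $x$ before reaching $o$. Then

$$W(x)=\frac{h\beta}{1-r},\qquad r\le\max_u\eta_u,\qquad |W(u)-\zeta_u|\le h\quad(u\in U).\tag{5}$$

Moreover, for every $\delta>0$,

$$P(h>\delta,\ h\beta\le\varepsilon)=O(\varepsilon^{\alpha(x)}).\tag{6}$$

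Let $f\ge0$ be continuous with compact support in $(0,\infty)^U$. We evaluate $E[f(\zeta);W(x)\le\varepsilon]$ in two ways as $\varepsilon\to0$.

First, $(W(u))_{u\in U}=(1-W(x))V$, where $V$ is independent of $W(x)$. The vector $V$ consists of the $U$-coordinates of a Dirichlet process whose parameter is the restriction of $\gamma$ to $\bar S\setminus\{x\}$. By (5), (6) and the uniform continuity of $f$, replacing $\zeta$ by $(W(u))_{u\in U}$ changes the expectation by $o(\varepsilon^\kappa)$. Therefore

$$\varepsilon^{-\kappa}E[f(\zeta);W(x)\le\varepsilon]\to c_1Ef(V),\tag{7}$$

where $c_1>0$ does not depend on $f$.

Second, choose $c>0$ such that $\min_u\zeta_u\ge c$ on the support of $f$. Rescaling the beta densities of the $\eta_u$ gives, uniformly on that support,

$$P(h\le t\mid\zeta)=t^b\Big(c_2\prod_u\zeta_u^{-b_u}+o(1)\Big),\qquad t\to0,$$

with $c_2>0$. In particular, for $0<\nu\le b$ this probability is at most $Ct^\nu$ for all $t>0$.

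If $b\ge\alpha(x)$, take $\nu\in(\kappa,\alpha(x))$. Since $W(x)\ge h\beta$ and $E\beta^{-\nu}<\infty$, the expectation is $O(\varepsilon^\nu)$, which contradicts (7) when $Ef(V)>0$. Hence $b<\alpha(x)$.

On $\{h\le\delta,\ \min_u\zeta_u\ge c\}$ with $\delta<c$, (5) gives $h\beta\le W(x)\le h\beta/(1-\delta/c)$. Use (6) and dominated convergence with respect to $\beta$, and then let $\delta\to0$. The result is

$$\varepsilon^{-b}E[f(\zeta);W(x)\le\varepsilon]\to c_2E[\beta^{-b}]\;E\Big[f(\zeta)\prod_u\zeta_u^{-b_u}\Big].\tag{8}$$

Take $f$ with $Ef(V)>0$. By (7), $f(\zeta)$ is not a.s. zero, so both limits are positive and $b=\kappa$. Whether $\zeta_u>0$ depends only on the graph, so $\zeta\in(0,\infty)^U$ a.s.

Comparing (7) and (8) for all $f$, we see that the law of $\zeta$ is the law of $V$ tilted by $\prod_uV_u^{b_u}$. This is a Dirichlet marginal with parameters $\gamma(u)+b_u$ and total mass $\theta-\kappa+b=\theta$. States in $U$ are non-terminal, so (4) yields

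$$Eh=\sum_{u\in U}\frac{\gamma(u)+b_u}{\theta}\,\frac{b_u}{\alpha(u)+b_u}\le\frac b\theta=EW(x).$$

But $W(x)\le h\,(1-\Pi(x,y)\Pi(y,o))<h$ a.s. This contradiction proves the lemma. □

Call a network *exact* if $\alpha(s)>0$ for all $s\in S$ and $W$ is a Dirichlet process with parameter $\alpha$, where $\alpha(\infty)=\theta-\alpha(S)\ge0$. In the next two lemmas a state may have infinitely many successors.

**Lemma 2** *In an exact network, let $\Lambda\subset S$ contain $o$, and put $\Lambda^c=S\setminus\Lambda$. Suppose that every state of $\Lambda$ can be reached from $o$ within $\Lambda$, and that finitely many edges lead from $\Lambda$ to $\Lambda^c$. Then*

$$a(\Lambda,\Lambda^c)\ge a(\Lambda^c,\Lambda)+\alpha(\infty)\,I(\Lambda\text{ is finite}).$$

Weights of cuts govern tail exponents in Dirichlet environments (see Tournier 2009). The point here is that exactness also brings in the edges that cross the cut in the opposite direction.

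*Proof* Choose finite sets $K\subset\Lambda\setminus\{o\}$ and $A\subset\Lambda^c$ such that $b_u:=a(u,K)>0$ for all $u\in A$. Let $N$ be $\Lambda^c\setminus A$, together with $\infty$ if $\Lambda$ is finite. Fix $\sigma\in[0,\alpha(N))$. If $\alpha(N)=0$, take $\sigma=0$ and omit all factors involving $N$ below. Let $\mathcal R$ be the set of vectors $r=(r_u)_{u\in A}$ with $0\le r_u<\alpha(u)+b_u$. We shall prove that

$$a(\Lambda,\Lambda^c)\ge\sigma+\sum_{u\in A}r_u,\qquad r\in\mathcal R.\tag{9}$$

This gives $a(\Lambda,\Lambda^c)\ge\alpha(N)+\alpha(A)+a(A,K)$, and the lemma follows on taking the supremum over $K$ and $A$.

*Step 1: an auxiliary chain.* For $u\in A$, route all transitions from $u$ to $K\cup\{o\}$ through a new state $u'$. At $u'$ the block ends, with last state recorded as $u$, with probability

$$\beta_u=\frac{\Pi(u,o)}{\Pi(u,o)+\Pi(u,K)}\sim\mathrm{Beta}(\alpha(u),b_u).$$

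Otherwise the chain moves to $y\in K$ with probability $\Pi(u,y)/\Pi(u,K)$. Let $\mathcal G$ be generated by these last conditional probabilities and the transition probabilities from the original states in the rerouted chain. By (F1), the $\beta_u$ are independent of one another and of $\mathcal G$.

The *free chain* is obtained by setting all $\beta_u=0$, and is stopped on returning to $o$. Define the following $\mathcal G$-measurable quantities for it:

- $W^\circ$ and $W^\circ_v$ are the laws of the last state, starting from $o$ and from $v'$ respectively;
- $p_u>0$ is the probability of visiting $u'$, starting from $o$;
- $p_{vu}$ is the probability of visiting $u'$ at a positive time, starting from $v'$;
- $e_u=1-p_{uu}$, which is positive because the states of $K$ lead to $o$.

Mark each visit of the free chain to $u'$ independently with probability $\beta_u$. The original block ends at the first mark, if there is one. Starting from $u'$, some visit to $u'$ is marked with probability

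$$t_u=\frac{\beta_u}{\beta_u+e_u(1-\beta_u)}.$$

Put $Z_u=p_ut_u$ and $R_{vu}=p_{vu}/p_u$. Decomposing according to the first mark gives

$$W(u)=Z_u\Big(1-\sum_{v\in A\setminus\{u\}}R_{vu}W(v)\Big),\qquad u\in A,\tag{10}$$

$$W(F)=W^\circ(F)-\sum_{v\in A}W(v)W_v^\circ(F),\qquad F\subset\bar S\setminus A.\tag{11}$$

Given $\mathcal G$, the $t_u$ are independent. A change of variables shows that the density of $t_u$ at $t$ is the density of $\beta_u$ at $t$ multiplied by

$$e_u^{\alpha(u)}(1-R_{uu}p_ut)^{-\alpha(u)-b_u}.\tag{12}$$

For $c>0$ let $\Omega_c=\{W^\circ(y)\ge c\text{ for all }y\in K\}$, and put $R_v=W_v^\circ(N)/W^\circ(N)$. On $\Omega_c$, the free chain visits each state of $K$ with probability at least $c$. Since it moves from $v'$ into $K$, the strong Markov property gives

$$0\le R_{vu}\le1/c,\qquad 0\le R_v\le1/c\qquad\text{on }\Omega_c.\tag{13}$$

Define

$$H_c=I_{\Omega_c}\,W^\circ(N)^{-\sigma}\prod_{u\in A}e_u^{\alpha(u)},\qquad \mathcal I_c(r)=E\Big[H_c\prod_{u\in A}p_u^{-r_u}\Big].$$

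In Steps 2 and 3 we prove

$$\mathcal I_c(r)<\infty\qquad\text{for all }c>0\text{ and }r\in\mathcal R.\tag{14}$$

*Step 2: a Mellin transform.* Fix $c\in(0,1)$ and $r\in\mathcal R$. Put $\delta=c/(8|A|+8)$ and $J=\{u:r_u>0\}$. Let $\chi:\mathbb R^A\times\mathbb R^K\to[0,1]$ be a smooth function such that

- $\chi=0$ unless all $A$-coordinates are at most $\delta$ and all $K$-coordinates are at least $c$;
- $\chi=1$ if all $A$-coordinates are at most $\delta/2$ and all $K$-coordinates are at least $2c$.

Write $\chi(W)$ for its value at $(W(s))_{s\in A\cup K}$, and set

$$M(z)=E\Big[\chi(W)\,W(N)^{-\sigma}\prod_{u\in A}W(u)^{-zr_u}\Big],\qquad m(z)=\prod_{u\in J}E\beta_u^{-zr_u}.$$

By exactness, $W/(1-W(A))$ restricted to $\bar S\setminus A$ is independent of $(W(u))_{u\in A}$. Since $\sigma<\alpha(N)$, it follows that

$$M(z)=\int_{[0,\infty)^A}f(w)\prod_uw_u^{\alpha(u)-zr_u-1}\,dw,$$

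where $f$ is smooth on $[0,\infty)^A$ and supported in $[0,\delta]^A$. Repeated integration by parts shows that $M(z)/\prod_{u\in J}\Gamma(\alpha(u)-zr_u)$ extends to an entire function. On the other hand, $m(z)$ is a constant times

$$\prod_{u\in J}\frac{\Gamma(\alpha(u)-zr_u)}{\Gamma(\alpha(u)+b_u-zr_u)}.$$

Consequently,

$$M/m\ \text{ extends holomorphically to }\operatorname{Re}z<1.\tag{15}$$

We now express $M$ through the free chain. On $\Omega_c$, for $x\in[0,2\delta]^A$, consider the linear system

$$w_u=x_u\Big(1-\sum_{v\ne u}R_{vu}w_v\Big),\qquad u\in A.$$

By (13), the right side is a contraction in the maximum norm, with constant at most $1/4$. The system therefore has a unique solution $w(x)$, which is smooth in $x$, and each of its derivatives has a deterministic bound. Also $\max_v|w_v|\le8\delta/3$, so the sums $\sum_{v\ne u}R_{vu}w_v$ and $\sum_vR_vw_v$ are at most $1/3$ in absolute value. It follows that $2x_u/3\le w_u\le x_u$. On this cube define

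$$\Phi(x)=\prod_u\Big(1-\sum_{v\ne u}R_{vu}w_v(x)\Big)^{-r_u},$$

$$\Psi(x)=\chi\Big(w(x),\big(W^\circ(y)-\sum_vw_v(x)W_v^\circ(y)\big)_{y\in K}\Big)\Big(1-\sum_vR_vw_v(x)\Big)^{-\sigma}\prod_u(1-R_{uu}x_u)^{-\alpha(u)-b_u}.$$

Outside the cube put $\Phi=1$ and $\Psi=0$. Then $\Phi\ge1$, $\Psi\ge0$, and $\Psi(x)=0$ if some $x_u>3\delta/2$. Hence $\Psi\Phi^z$ is smooth on $[0,1]^A$ and entire in $z$. Its derivatives have deterministic bounds, locally uniformly in $z$.

If $\chi(W)\ne0$, then $\Omega_c$ occurs by (11), and $Z\in[0,2\delta]^A$ by (10) and (13). Whenever these two properties hold, $W(u)=w_u(Z)$ for $u\in A$. Thus (10)–(12) give, for $\operatorname{Re}z\le0$,

$$M(z)=E\Big[H_c\prod_u(p_u\beta_u)^{-zr_u}\;(\Psi\Phi^z)\big((p_u\beta_u)_{u\in A}\big)\Big].\tag{16}$$

Let $x^\circ_u=0$ for $u\in J$ and $x_u^\circ=p_u\beta_u$ for $u\in A\setminus J$. Put $Q=\Phi(x^\circ)\prod_up_u^{-r_u}\ge1$. On the event $\Omega_{3c}\cap\{\beta_u\le\delta/2\text{ for all }u\}$ we have $\Psi(x^\circ)\ge1$. The $\beta_u$ are independent of $\mathcal G$, and therefore

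$$\mathcal I_{3c}(zr)\le C\,E[H_c\Psi(x^\circ)Q^z],\qquad z\ge0.\tag{17}$$

*Step 3: proof of (14).* We use induction on

$$\ell(r)=\sum_{u:\,r_u>0}(\lfloor r_u\rfloor+1),$$

for all $c$ simultaneously. If $r=0$, then (16) and (17) give $\mathcal I_{3c}(0)\le CM(0)\le C\,EW(N)^{-\sigma}<\infty$.

Let $r\ne0$, and suppose that (14) holds for all smaller values of $\ell$. For a smooth function $\psi$ on $[0,1]$, define

$$L_u(s)\psi=\frac{\Gamma(\alpha(u)+b_u-s)}{\Gamma(\alpha(u)-s)\Gamma(b_u)}\int_0^1t^{\alpha(u)-s-1}(1-t)^{b_u-1}\psi(t)\,dt.$$

For $\operatorname{Re}s<\alpha(u)$ this equals $E[\beta_u^{-s}\psi(\beta_u)]/E\beta_u^{-s}$. Using a fixed smooth cutoff, split $\psi$ into a part vanishing near $0$ and a part vanishing near $1$. In the second part, integrate by parts $k>b_u$ times. The resulting poles are cancelled by $1/\Gamma(\alpha(u)-s)$. Thus $L_u(s)\psi$ extends holomorphically to $\operatorname{Re}s<\alpha(u)+b_u$. On that half-plane,

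$$L_u(s)1=1,\qquad |L_u(s)\psi|\le C\|\psi\|_{C^k},$$

locally uniformly in $s$.

In (16), integrate first over $(\beta_u)_{u\in J}$ and divide by $m(z)$. This amounts to applying $\bigotimes_{u\in J}L_u(zr_u)$ to the function

$$\psi_z\big((y_u)_{u\in J}\big)=(\Psi\Phi^z)\big((p_uy_u)_{u\in J},(p_u\beta_u)_{u\notin J}\big),\qquad y\in[0,1]^J.$$

Since $p_u\le1$, the function $\psi_z-\psi_z(0)$ and its derivatives up to any fixed order are bounded by $C\sum_{v\in J}p_v$. Hence, for $\operatorname{Re}z<0$,

$$\frac{M(z)}{m(z)}=E[H_c\Psi(x^\circ)Q^z]+E\Big[H_c\prod_up_u^{-zr_u}\,\Delta(z)\Big].\tag{18}$$

Here $\Delta(z)$ is holomorphic for $\operatorname{Re}z<1$, and $|\Delta(z)|\le C\sum_{v\in J}p_v$ locally uniformly in that half-plane.

Let $r^{(v)}$ be $r$ with $r_v$ replaced by $\max(r_v-1,0)$. For $v\in J$ we have $\ell(r^{(v)})<\ell(r)$. Locally uniformly in $\operatorname{Re}z<1$, the last integrand in (18) is dominated by

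$$C\sum_{v\in J}H_c\prod_up_u^{-r^{(v)}_u},$$

which is integrable by the induction hypothesis. The last term of (18) is therefore holomorphic for $\operatorname{Re}z<1$. By (15), the first term on the right also extends holomorphically to that half-plane. Moreover, $E[H_c\Psi(x^\circ)]\le C\,\mathcal I_c(0)<\infty$. Now (F3) and (17) give

$$\mathcal I_{3c}(zr)<\infty,\qquad 0\le z<1.$$

For small $\eta>0$, the vector $(1+\eta)r$ lies in $\mathcal R$ and has the same value of $\ell$ as $r$. Apply the last conclusion to this vector, with $z=1/(1+\eta)$. Since $c\in(0,1)$ is arbitrary and $\mathcal I_c$ decreases in $c$, the induction is complete.

*Step 4: the cost of closing the cut.* For each $y\in K$, fix a simple path within $\Lambda$ from $o$ to $y$, and append the edge $(y,o)$. For a constant $T$, consider the event that

- $g\ge1/T$ on the edges of these paths;
- $g(v,\Lambda)\le T$ at each state $v$ of these paths;
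- $g(v,o)\ge1/T$ for each $v\in\Lambda$ with a successor in $\Lambda^c$.

For large $T$ this event has positive probability, and it is independent of the variables $g(v,w)$ with $v\in\Lambda$ and $w\in\Lambda^c$. Require in addition that $g(v,w)\le\varepsilon$ on each of the finitely many edges leaving $\Lambda$. For $\varepsilon\le1$, the resulting event has probability at least $C^{-1}\varepsilon^{a(\Lambda,\Lambda^c)}$.

On this event $W^\circ(y)\ge W(y)\ge c$ for all $y\in K$, with $c>0$ independent of $\varepsilon$. By (3), the probability of leaving $\Lambda$ during the first block is at most

$$\sum_{v\in\Lambda,\,w\in\Lambda^c}W(v)\,\frac{g(v,w)}{g(v,o)}\le C\varepsilon.$$

The free chain agrees with the original one until it leaves $\Lambda$. If $\Lambda$ is finite, a block cannot remain in $\Lambda$ forever. Hence $p_u\le C\varepsilon$ and $W^\circ(N)\le C\varepsilon$. By (13), $e_u\ge1/2$ for small $\varepsilon$. Therefore

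$$\mathcal I_c(r)\ge C^{-1}\varepsilon^{\,a(\Lambda,\Lambda^c)-\sigma-\sum_ur_u}.$$

Letting $\varepsilon\to0$ and using (14), we obtain (9). □

**Lemma 3** *In an exact network, let $x\ne o$ have finitely many predecessors. Then $a(S,x)\ge a(x,S)$.*

*Proof* Let $D$ be the set of states other than $x$ that cannot be reached from $o$ without visiting $x$, and let $\Lambda=S\setminus(D\cup\{x\})$. Every state of $\Lambda$ can be reached from $o$ within $\Lambda$. All edges leaving $\Lambda$ end at $x$, and all edges entering $D$ start at $x$. If $D$ is empty, the claim follows from Lemma 2. Otherwise we show that $D$ can be contracted into $x$ while preserving exactness.

For $w\in D$ and $y\in D^c=S\setminus D$, put

$$m_w=\sum_{v\in D}g(x,v)\,P_v(\text{the first exit from }D\text{ is made from }w\mid\Pi),$$

$$\lambda_{wy}=\frac{g(w,y)}{g(w,D^c)},\qquad \xi_{wy}=m_w\lambda_{wy}.$$

By (F1), the vectors $\lambda_{w\cdot}$ are Dirichlet distributed. They are independent of one another, of $(m_w)_{w\in D}$ and of $g(x,o)$, and the last two are also independent of each other. Summing over the visits to $x$ gives

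$$\frac{W(w)}{W(x)}=\frac{m_w\lambda_{wo}}{g(x,o)},\qquad w\in D.$$

By exactness, the left sides are jointly distributed as $\Gamma_w/\Gamma_x$, where the $\Gamma_s$ are independent gamma variables with shapes $\alpha(s)$. Take joint characteristic functions of the logarithms. Those of $\log\lambda_{wo}$ and $\log g(x,o)$ never vanish, so they can be cancelled. For finitely supported real $(t_w)$ this leaves

$$E\prod_wm_w^{\mathrm it_w}=\prod_w\frac{\Gamma(a(w,D^c)+\mathrm it_w)}{\Gamma(a(w,D^c))}.$$

Thus the $m_w$ are independent gamma variables with shapes $a(w,D^c)$. Consequently the $\xi_{wy}$ are independent gamma variables with shapes $a(w,y)$.

The variable $g(x,D)$ is gamma with shape $a(x,D)$. It is independent of the ratios $\xi_{wy}/g(x,D)$, whose sum is at most one. These ratios therefore have the moments in (F2), with $t=a(x,D)$. It follows that $a(D,D^c)\le a(x,D)$, and that

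$$\xi_\infty=g(x,D)-\sum_{w,y}\xi_{wy}$$

is gamma with shape $a(x,D)-a(D,D^c)$, independent of the $\xi_{wy}$.

On $D^c=\Lambda\cup\{x\}$, keep the variables $g(v,\cdot)$ for $v\in\Lambda$, and put

$$g'(x,y)=g(x,y)+\sum_{w\in D}\xi_{wy}+\xi_\infty I(y=o).$$

All these variables are independent and gamma distributed, so they define a network. Its weights $a'$ satisfy

$$a'(x,D^c)=a(x,S),\qquad a'(x,x)=a(x,x)+a(D,x).$$

Its chain is the original chain observed outside $D$, except that a block which ends in $D$, or stays there forever, is counted as ending at $x$. Its last-state measure $W'$ thus satisfies

$$W'(y)=W(y)\quad(y\in\Lambda),\qquad W(x)=W'(x)\,\frac{g(x,o)}{g'(x,o)}.$$

The last ratio is independent of the new network, and its $n$th moment is $\alpha(x)^{[n]}/a'(x,o)^{[n]}$. Cancelling it in the mixed moments of $W$ and using (F2), we find that the new network is exact.

Apply Lemma 2 to $\Lambda$ in the new network:

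$$a(\Lambda,x)\ge a'(x,\Lambda)=a(x,S)-a(x,x)-a(D,x).$$

This is the required inequality. □

*Proof (Theorem 1)* Sufficiency is Proposition 1. Conversely, let $W$ be a Dirichlet process with parameter $\gamma$. At each terminal state $x$, temporarily replace $a(x,o)$ by $\gamma(x)$. This does not change the law of $W$, and by Lemma 1 the resulting network is exact.

Put $d(x)=a(S,x)-a(x,S)$ in this network. Then $d(o)=\alpha(S)-\theta=-\alpha(\infty)$, and Lemma 3 gives $d(x)\ge0$ for $x\ne o$. Given $x\ne o$, let $\Lambda$ be the set of states on a path from $o$ to $x$. This set is finite and finitely many edges leave it. By Lemma 2,

$$\sum_{y\in\Lambda}d(y)=a(\Lambda^c,\Lambda)-a(\Lambda,\Lambda^c)\le-\alpha(\infty)=d(o).$$

All terms with $y\ne o$ are nonnegative, so they vanish. In particular $d(x)=0$.

At a terminal state, $d(x)=0$ says that $\gamma(x)=a(S\setminus\{x\},x)$, which is the standardized weight. The replacement therefore changed nothing. The original RUP is exact and satisfies (B1). Finally, (2) with $n=1$ gives

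$$\frac{\alpha(s)}{\theta}=EW(s)=\frac{\alpha(s)}{\theta}\,E\varrho(s),$$

and so $\varrho(s)=1$ a.s. This is (B2). □

*Proof (Corollary 1)* Suppose that (1) holds at every state. Then $\alpha(S)=\theta$, and summing (2) with $n=1$ gives

$$EW(\infty)=\theta^{-1}\sum_s\alpha(s)\,(1-E\varrho(s)).$$

Recurrence is thus equivalent to (B2). Together with Theorem 1, this proves part 2 and the sufficiency in part 1.

Conversely, if the RUP is recurrent and $W$ is a Dirichlet process, Theorem 1 gives (B1) and $\theta-\alpha(S)=\alpha(\infty)=0$. The last equality is (1) at $o$. □
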